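\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{Sparse Regularization: Convergence Of Jumping Thresholding Without The Kurdyka-{\L}ojasiewicz Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterative jumping thresholding (IJT) algorithm minimizes the sum of a smooth loss and a non-convex penalty such as the $l_q$ quasi-norm. Zeng, Lin and Xu proved that it converges if the objective has a restricted Kurdyka-{\L}ojasiewicz (rKL) property at a limit point. We first show that the KL inequality is needed only on a family of spheres whose radii have positive measure. We then remove the hypothesis for all but a very thin set of data. For every loss with Lipschitz gradient and every $M\times N$ matrix, all bounded IJT sequences converge, from all initial points and with all step sizes below $1/L$, unless the observation lies in a set of zero $(M-1)$-dimensional Hausdorff measure. For gradients of H\"older smoothness $s\ge1$, the dimension $M-1$ drops to $M-2+1/s$. The step lengths are $p$-summable outside a set of dimension at most $M-p$, and the rate is linear outside a Lebesgue null set. All these dimensions are optimal, even for strongly convex losses. When the data enter as a linear perturbation, the results for Lipschitz gradients hold for an arbitrary lower-semicontinuous penalty.
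\end{abstract}

\section{Introduction}

Many tasks in compressed sensing, regression and imaging ask for a sparse vector $x\in\R^N$ that explains an observation $y\in\R^M$. A common model is
\begin{equation}\label{P}
\min_{x\in\R^N}\{T_\lambda(x)=F(x)+\lambda\Phi(x)\},
\end{equation}
where the loss $F$ depends on $y$, $\lambda>0$, and $\Phi(x)=\sum_i\phi(|x_i|)$. Non-convex choices such as $\phi(t)=t^q$, $0<q<1$, tend to give sparser solutions than the $l_1$-norm, but make the algorithms harder to analyze.

One of the simplest methods for (\ref{P}) alternates a gradient step with a thresholding step. For a class of penalties whose thresholding functions jump, Bredies, Lorenz and Reiterer \cite{BLR} obtained convergence of subsequences. Zeng, Lin and Xu \cite{ZLX} named the method the iterative jumping thresholding (IJT) algorithm. Their main theorem gives convergence of the whole sequence if the objective, restricted to the support of a limit point, satisfies the Kurdyka-{\L}ojasiewicz (KL) inequality there. They obtain a linear rate under conditions that make the restricted Hessian positive definite.

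The KL inequality is also the basis of the general theory of descent methods \cite{AB,ABS} and of its later extensions \cite{JKM,BLY}. It holds for analytic and semialgebraic functions, but it does not follow from smoothness, and smooth descent trajectories can fail to converge \cite{PdM,AMA}. For the class of problems treated in \cite{ZLX}, this leaves three questions.
\begin{enumerate}
\item How much of the KL inequality does convergence require?
\item If none of it is assumed, for how many observations can the algorithm diverge?
\item For how many observations can it be slow?
\end{enumerate}

\subsection{Main Contribution}

\begin{enumerate}
\item[(a)] We prove the convergence theorem of \cite{ZLX} under a strictly weaker hypothesis, the \emph{sliced} KL property (Theorem \ref{T1}).
\item[(b)] Our main result has no KL, definability or second-order hypothesis. The observations for which some bounded IJT sequence diverges form a set of zero $(M-1)$-dimensional Hausdorff measure. For almost every observation, convergence holds for all $\lambda$ simultaneously. Smoother data lower the dimension to $M-2+1/s$ (Theorem \ref{T2}).
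\item[(c)] For $0<p\le1$ with $p<M$, we show that $\sum_n\|x^{n+1}-x^n\|^p<\infty$ outside a set of observations of dimension at most $M-p$. The rate is linear for almost every observation (Theorem \ref{T3}).
\item[(d)] None of these dimensions can be lowered. Moreover, the rKL property can fail on a set whose dimension exceeds the bound in (b) by one (Theorem \ref{T4}). Thus (b) cannot be obtained by proving that the hypothesis of \cite{ZLX} is generic.
\end{enumerate}

\subsection{Notations and Organization}

We write $\|\cdot\|$ for the Euclidean norm, $\Hm^\delta$ for the $\delta$-dimensional Hausdorff outer measure, and $\dim$ for Hausdorff dimension. Without qualification, ``null'' and ``almost every'' refer to Lebesgue measure. For an index set $I$, $x_I$ is the corresponding subvector, $A_I$ the column submatrix, and $P_I^Tz$ the extension of $z\in\R^I$ by zeros. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, the class $\Lip^s$ consists of the $C^k$ maps whose $k$-th derivatives are locally $\alpha$-H\"older. In particular, $\Lip^1$ means locally Lipschitz. The letter $C$ denotes constants independent of the iteration number.

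Section II describes the problem and the algorithm. Section III contains the convergence results, and Section IV specializes them to $l_q$ regularization. Section V compares them with earlier work, and Section VI concludes. The longer proofs are in the Appendix.

\section{Iterative Jumping Thresholding Algorithm}

\subsection{Problem Settings}

We use the two assumptions of \cite{ZLX}, except that $F$ may take negative values.

\begin{assum}\label{A1}
$F:\R^N\to\R$ is differentiable and $\nabla F$ is $L$-Lipschitz.
\end{assum}

\begin{assum}\label{A2}
$\Phi(x)=\sum_i\phi(|x_i|)$, where $\phi:[0,\infty)\to[0,\infty)$ has the following properties.
\begin{enumerate}
\item[(a)] It is continuous, non-decreasing and unbounded, $\phi(0)=0$, and on each bounded interval it dominates a positive multiple of $t^2$.
\item[(b)] It is $C^2$ on $(0,\infty)$, $\phi'$ is strictly convex, $\phi'(0+)=\infty$, and $\phi'(t)/t\to0$ as $t\to\infty$.
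\end{enumerate}
\end{assum}

By (b), $\phi''$ is strictly increasing with a non-positive limit, so $\phi''<0$.

To describe the dependence on the observation $y\in\R^M$, fix a differentiable $h:\R^M\to\R$ with Lipschitz gradient and any $A\in\R^{M\times N}$. We consider three settings.
\begin{enumerate}
\item[(S1)] $F(x)=h(Ax-y)$, and Assumption \ref{A2} holds.
\item[(S2)] $F(x)=h(Ax)-\langle y,Ax\rangle$, and Assumption \ref{A2} holds.
\item[(S3)] $M=N$, $F(x)=h(x)-\langle y,x\rangle$, and $\Phi:\R^N\to(-\infty,\infty]$ is any proper lower-semicontinuous function.
\end{enumerate}
Assumption \ref{A1} holds in each case. Setting (S1) contains least squares and robust regression, and (S2) is the form of a generalized linear model. Every problem considered in \cite{ZLX} is the member $y=0$ of a family (S2) with $A$ the identity.

\subsection{IJT Algorithm}

An \emph{IJT sequence} is any sequence with
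\begin{equation}\label{IJT}
x^{n+1}\in\arg\min_x\Big\{\frac{\|x-x^n+\mu\nabla F(x^n)\|^2}{2\mu}+\lambda\Phi(x)\Big\}
\end{equation}
for some fixed $\mu\in(0,1/L)$. The initial point and the choice among minimizers are arbitrary. We keep this name in (S3), where (\ref{IJT}) is the general proximal gradient method. Throughout,
\[
d_n=\|x^{n+1}-x^n\|,\qquad a=\tfrac12(1/\mu-L)>0,\qquad b=\tfrac12(1/\mu+L).
\]

\subsection{Some Basic Properties of IJT Algorithm}

The facts in this subsection are standard \cite{BLR,ZLX,ABS}.

\begin{property}\label{Pr1}
Let Assumption \ref{A1} hold and let $\Phi$ be proper and lower-semicontinuous. Then
\begin{equation}\label{three}
T_\lambda(x^{n+1})+ad_n^2\le T_\lambda(x)+b\|x-x^n\|^2\qquad\text{for all }x\in\R^N.
\end{equation}
If $\{x^n\}$ is bounded, then $T_\lambda(x^n)$ decreases to a finite limit $T^*$, $d_n\to0$, and $T_\lambda=T^*$ at every limit point.
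\end{property}

To get (\ref{three}), compare $x^{n+1}$ with $x$ in (\ref{IJT}) and use $|F(u)-F(x^n)-\langle\nabla F(x^n),u-x^n\rangle|\le\frac L2\|u-x^n\|^2$ at both points. The choice $x=x^n$ gives the decrease, and $T_\lambda$ is bounded below on bounded sets. At a limit point, lower semicontinuity gives $T_\lambda\le T^*$ and (\ref{three}) gives the reverse inequality.

For a bounded sequence we put $E_n=T_\lambda(x^n)-T^*$, $n\ge1$, so that
\begin{equation}\label{dec}
E_n-E_{n+1}\ge ad_n^2 .
\end{equation}
Boundedness is automatic if $F$ is bounded below and Assumption \ref{A2} holds, as in \cite{ZLX}. Our convergence statements are trivial for eventually constant sequences. We call the others \emph{non-terminating}. They satisfy $E_n>0$ for all $n$.

Under Assumption \ref{A2}, the nonzero entries of $x^n$, $n\ge1$, have modulus at least some $\eta_\mu>0$ \cite[Lemma 2]{ZLX}. Since $d_n\to0$, the signs eventually stop changing \cite[Lemma 4]{ZLX}. Together with the optimality condition of (\ref{IJT}), this gives the next property. Write $\phi_1(z)=(\mathrm{sign}(z_i)\phi'(|z_i|))_i$.

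\begin{property}\label{Pr2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\{x^n\}$ be bounded and non-terminating. For large $n$, $x^n$ has a fixed support $I\ne\emptyset$, the vectors $z^n=x^n_I$ lie in a compact convex subset of an open orthant $O\subset\R^I$, and
\begin{equation}\label{opt}
[\nabla F(x^n)]_I+\lambda\phi_1(z^{n+1})=(z^n-z^{n+1})/\mu .
\end{equation}
\end{property}

The restricted objective $T(z)=T_\lambda(P_I^Tz)$ has a locally Lipschitz gradient on $O$. Hence (\ref{opt}) implies, for large $n$,
\begin{equation}\label{seg}
\|\nabla T(z)\|\le Cd_n\qquad\text{for all }z\in[z^n,z^{n+1}].
\end{equation}
In particular, the limit points of $\{z^n\}$ are critical points of $T$.

\section{Convergence Analysis}

A bounded divergent sequence passes infinitely often through each member of a continuum of hypersurfaces. We first show that, for almost every member, it does so with steps too short to satisfy a KL inequality. We then show that such passages are impossible for nearly all data.

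\subsection{Sliced Kurdyka-{\L}ojasiewicz Property}

A \emph{desingularizing function} is a continuous concave $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$ that is $C^1$ with $\varphi'>0$ on $(0,\eta)$. Given $\pi:\R^N\to\R$, we say that step $n$ \emph{crosses} the level $t$ if $t$ lies in the closed interval with endpoints $\pi(x^n)$ and $\pi(x^{n+1})$. Each $t$ strictly between $\liminf\pi(x^n)$ and $\limsup\pi(x^n)$ is crossed infinitely often.

\begin{lemma}\label{Lcross}
In the setting of Property \ref{Pr1}, let $\{x^n\}$ be bounded and non-terminating. Let $\pi$ be $1$-Lipschitz and let $\varphi$ be a desingularizing function. For almost every level $t$ that is crossed infinitely often,
\[
d_n^2/E_{n+1}\to0\qquad\text{and}\qquad d_n\varphi'(E_n)\to0
\]
as $n\to\infty$ through the steps that cross $t$.
\end{lemma}

\begin{proof}
Fix an integer $k\ge1$ and consider $n$ so large that $E_n<\eta$. If $E_{n+1}\le kd_n^2$, then (\ref{dec}) gives
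\[
\sqrt{E_n}-\sqrt{E_{n+1}}\ge(\sqrt{k+a}-\sqrt k)\,d_n .
\]
If $d_n\varphi'(E_n)\ge1/k$, then concavity and (\ref{dec}) give $\varphi(E_n)-\varphi(E_{n+1})\ge ad_n/k$. Both left sides are non-negative for all $n$ and telescope. So the steps of these two kinds have finite total length.

The levels crossed by step $n$ form an interval of length at most $d_n$. By the Borel--Cantelli lemma, almost every $t$ is crossed by only finitely many steps of these kinds. Now take the union over $k$ of the exceptional null sets.
\end{proof}

Let $x^*$ have support $I$ and put $z^*=x_I^*$. The rKL property at $x^*$ \cite[Definition 2]{ZLX} requires $\varphi'(T(z)-T(z^*))\|\nabla T(z)\|\ge1$ for all $z$ near $z^*$ with $0<T(z)-T(z^*)<\eta$. We ask for this only on some spheres, with constants that may degenerate from one sphere to another.

\begin{definition}\label{DsKL}
$T_\lambda$ has the \emph{sliced KL property} at $x^*$ if there are a desingularizing function $\varphi$ and a set $S\subset(0,\infty)$ such that
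\begin{enumerate}
\item[(i)] $S\cap(0,\varepsilon)$ has positive outer measure for every $\varepsilon>0$;
\item[(ii)] for each $t\in S$ there is $c_t\in(0,\eta)$ with
\[
\varphi'(T(z)-T(z^*))\|\nabla T(z)\|\ge c_t
\]
whenever $\|z-z^*\|=t$ and $0<T(z)-T(z^*)<c_t$.
\end{enumerate}
\end{definition}

The rKL property implies the sliced one. The converse is false: if $|I|=1$, a sphere has two points and (ii) is vacuous for small $c_t$, whereas the rKL property can fail by Theorem \ref{T4}(c).

\begin{thm}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. If $T_\lambda$ has the sliced KL property at some limit point $x^*$ of a bounded IJT sequence, then the whole sequence converges to $x^*$.
\end{thm}

\begin{proof}
Suppose not, and let $\pi(x)=\|x-x^*\|$. Then $\liminf\pi(x^n)=0<\limsup\pi(x^n)$. By (i), some $t\in S$ is crossed infinitely often and satisfies the conclusion of Lemma \ref{Lcross} for the function $\varphi(\cdot/2)$.

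For each late step that crosses $t$, choose $\bar z^n\in[z^n,z^{n+1}]$ with $\|\bar z^n-z^*\|=t$. By (\ref{seg}) and Lemma \ref{Lcross},
\[
|T(\bar z^n)-T(z^n)|\le Cd_n^2=o(E_n).
\]
So $E_n/2\le T(\bar z^n)-T(z^*)<c_t$ for large $n$. Since $\varphi'$ is non-increasing, (ii) and (\ref{seg}) give $c_t\le C\varphi'(E_n/2)d_n\to0$, a contradiction.
\end{proof}

In \cite[Corollary 1]{ZLX} the restricted Hessian must be nonsingular. Theorem \ref{T1} allows a kernel.

\begin{coro}\label{C1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $x^*$ be a limit point of a bounded IJT sequence. If $F$ is $C^2$ near $x^*$ and the kernel of $\nabla^2T(z^*)$ has dimension at most one, then $x^n\to x^*$.
\end{coro}

The proof is in Appendix A. Criteria of this type are known for smooth dynamical systems \cite{HR,BP}.

\subsection{Convergence Outside A Thin Set Of Observations}

Fix one of the settings (S1)--(S3), together with $h$, $A$ and $\Phi$. Define
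\[
\D(\lambda)=\{y\in\R^M:\ \text{some bounded IJT sequence for }(y,\lambda)\text{ does not converge}\}.
\]
If $y\notin\D(\lambda)$, every bounded sequence converges, whatever its initial point and its step size $\mu\in(0,1/L)$. Our main result is the following.

\begin{thm}\label{T2}
\begin{enumerate}
\item[(a)] In (S1)--(S3), $\Hm^{M-1}(\D(\lambda))=0$ for every $\lambda>0$.
\item[(b)] In (S1)--(S3), the set $\bigcup_{\lambda>0}\D(\lambda)$ is Lebesgue null.
\item[(c)] In (S1) and (S2), if $M\ge2$ and $\nabla h,\phi'\in\Lip^s$ for some $s\ge1$, then $\Hm^{M-2+1/s}(\D(\lambda))=0$ for every $\lambda>0$.
\end{enumerate}
\end{thm}

By (a), the exceptional observations are negligible even within any given smooth hypersurface, and for $M=1$ there are none.

The proof uses two lemmas. The first describes almost stationary points by $M$ Lipschitz coordinates, however large $N$ is.

\begin{lemma}\label{Lchart}
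There is a countable family of triples $(U,g,\zeta)$, depending only on the setting and on $h,A,\Phi$, with the following properties. Each $U\subset\R^M\times(0,\infty)$ is open, and $g:U\to\R^M$ and $\zeta:U\to\R^N$ are locally Lipschitz. For every $(y,\lambda)$ and every bounded non-terminating IJT sequence, there are a triple and points $u^n$ such that, for large $n$, $(u^n,\lambda)$ stays in a compact subset of $U$ and
\begin{equation}\label{chart}
\|g(u^n,\lambda)-y\|+\|\zeta(u^n,\lambda)-x^{n+1}\|\le Cd_n .
\end{equation}
In (S1) and (S2), $g$ and $\zeta$ are of class $\Lip^s$, $s\ge1$, whenever $\nabla h$ and $\phi'$ are.
\end{lemma}

The proof is in Appendix B. When $\lambda$ is fixed, we drop it from $g$ and $\zeta$. We will use the following consequence twice. Along any subsequence on which $u^n\to u^*$,
\begin{equation}\label{key}
\|u^n-u^*\|=O(d_n)\quad\Longrightarrow\quad E_{n+1}=O(d_n^2).
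\end{equation}
Indeed, (\ref{chart}) then gives $\|x^n-\zeta(u^*)\|=O(d_n)$. So $\zeta(u^*)$ is a limit point, its value is $T^*$, and (\ref{three}) with $x=\zeta(u^*)$ proves (\ref{key}).

We call $w$ a \emph{regular value} of a locally Lipschitz map if the map is differentiable, with injective derivative, at every preimage of $w$.

\begin{lemma}\label{Lsard}
Let $W\subset\R^m$ be open, and let $G:W\to\R^m$ and $\chi:W\to\R$ be locally Lipschitz. Call $y\in\R^m$ \emph{good} if $(y,t)$ is a regular value of $(G,\chi)$ for almost every $t\in\R$.
\begin{enumerate}
\item[(a)] $\Hm^{m-1}$-almost every $y$ is good.
\item[(b)] If $m\ge2$ and $G,\chi\in\Lip^s$ with $s>1$, then $\Hm^{m-2+1/s}$-almost every $y$ is good.
\item[(c)] Almost every $y$ is a regular value of $G$.
\end{enumerate}
\end{lemma}

The proof is in Appendix C.

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $\lambda$. We claim that $y\notin\D(\lambda)$ if $y$ is good for $(g,\zeta_i)$, for every triple and every coordinate $i$.

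Suppose that a bounded IJT sequence for such a $y$ diverges. Take its triple and the points $u^n$ from Lemma \ref{Lchart}, and choose $i$ with $\liminf x_i^n<\limsup x_i^n$. Apply Lemma \ref{Lcross} with $\pi(x)=x_i$. We obtain a level $t$, crossed infinitely often, such that $(y,t)$ is a regular value of $\Psi=(g,\zeta_i)$ and
\begin{equation}\label{short}
d_n^2/E_{n+1}\to0\quad\text{along the steps that cross }t.
\end{equation}
These steps satisfy $|x_i^{n+1}-t|\le d_n$. Hence (\ref{chart}) gives
\[
\|\Psi(u^n)-(y,t)\|\le Cd_n .
\]
Pass to a subsequence of them on which $u^n\to u^*$. Then $\Psi(u^*)=(y,t)$, so $\Psi$ has an injective derivative at $u^*$. It follows that $\|u^n-u^*\|\le C\|\Psi(u^n)-\Psi(u^*)\|=O(d_n)$. Now (\ref{key}) contradicts (\ref{short}), which proves the claim.

There are countably many pairs $(g,\zeta_i)$, so (a) and (c) follow from Lemma \ref{Lsard}(a) and (b) with $m=M$.

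For (b), apply Lemma \ref{Lsard}(a) with $m=M+1$, $G(u,\lambda)=(g(u,\lambda),\lambda)$ and $\chi=\zeta_i$. An injective derivative remains injective when restricted to the $u$-directions. So if $(y,\lambda)$ is good for this map, then $y$ is good for $(g(\cdot,\lambda),\zeta_i(\cdot,\lambda))$. By the claim, $\{(y,\lambda):y\in\D(\lambda)\}$ has zero $\Hm^M$-measure. Its projection to $\R^M$ is therefore null.
\end{proof}

\subsection{Convergence Rate}

Let $\D_p(\lambda)$ be the set of $y$ for which some bounded IJT sequence has $\sum_nd_n^p=\infty$. By (\ref{dec}), $\D_2(\lambda)$ is empty. The next theorem covers the range from finite length to linear convergence.

\begin{thm}\label{T3}
Consider any of (S1)--(S3), and let $\lambda>0$.
\begin{enumerate}
\item[(a)] If $0<p\le1$ and $p<M$, then $\dim\D_p(\lambda)\le M-p$.
\item[(b)] For almost every $y$, every bounded IJT sequence has a limit $x^*$, and there are $C>0$ and $\rho\in(0,1)$ such that for large $n$,
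\[
E_{n+1}\le\rho^2E_n,\qquad\|x^n-x^*\|\le C\rho^n,\qquad\|x^{n+1}-x^*\|\le Cd_n .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix D. If $y\notin\D_p(\lambda)$, only $o(\varepsilon^{-p})$ steps are longer than $\varepsilon$, so the stopping rule $d_n\le\varepsilon$ is met within that many iterations. Sufficient decrease alone gives the exponent $2$. The last inequality in (b) is an a posteriori bound of the form given in \cite[Theorems 3 and 4]{ZLX}, now without a second-order hypothesis.

\subsection{Optimality Of The Exponents}

\begin{thm}\label{T4}
Fix $\lambda>0$ and any $\phi$ as in Assumption \ref{A2}. Consider (S2) with $M=N$ and $A$ the identity, which is also a case of (S3). Each of the following holds for a suitable strongly convex $h$ with Lipschitz gradient.
\begin{enumerate}
\item[(a)] Given $M\ge2$ and $s\ge1$ with $\phi'\in\Lip^s$: $\nabla h\in\Lip^s$ and $\dim\D(\lambda)=M-2+1/s$.
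\item[(b)] Given $0<p\le1$ with $p<M$: $\dim\D_p(\lambda)=M-p$.
\item[(c)] Given $s\ge1$ with $\phi'\in\Lip^s$: $\nabla h\in\Lip^s$ and, for all small $\mu$, the set of $y$ for which the rKL property fails at a fixed point of (\ref{IJT}) has dimension at least $M-1+1/s$.
\end{enumerate}
\end{thm}

The constructions are in Appendix E. The condition $\phi'\in\Lip^1$ always holds. Thus, under Assumptions \ref{A1} and \ref{A2}, the set $\D(\lambda)$ can have dimension exactly $M-1$, although its $\Hm^{M-1}$-measure is zero. Letting $p\to0$ in (b) shows that the exceptional set in Theorem \ref{T3}(b) admits no general dimension bound below $M$.

\section{Application to $l_q$ Regularization ($0<q<1$)}

Consider the problem
\begin{equation}\label{lq}
\min_{x\in\R^N}\ h(Ax-y)+\lambda\|x\|_q^q ,
\end{equation}
where $h$ is bounded below and has a Lipschitz gradient. All IJT sequences are bounded, and $\phi(t)=t^q$ is smooth on $(0,\infty)$. Theorems \ref{T2} and \ref{T3} give the following.

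\begin{coro}\label{C2}
Let $A$ be arbitrary. For almost every $y$, all IJT sequences for (\ref{lq}) converge, for all $\lambda>0$. For a fixed $\lambda$, they converge for $\Hm^{M-1}$-almost every $y$, and linearly for almost every $y$. If $h\in C^\infty$ and $M\ge2$, then $\dim\D(\lambda)\le M-2$.
\end{coro}

For the least squares loss, convergence for every $y$ is already known \cite{ABS,ZLX}. In that case Corollary \ref{C2} adds only that, for almost every $y$, a linear rate needs neither the concentration condition of \cite[Theorem 5]{ZLX} nor a lower bound on $\mu$.

There is also a criterion for individual problems. For the $l_q$ penalty, $\eta_\mu^{2-q}=2\lambda\mu(1-q)$ \cite[Section IV]{ZLX}. Hence $\lambda|\phi''(|x_i^*|)|\le q/(2\mu)$ on the support of a limit point. Weyl's inequality and Corollary \ref{C1} then give the next statement.

\begin{coro}
Let $F\in C^2$ satisfy Assumption \ref{A1}, let $\Phi=\|\cdot\|_q^q$, and let $x^*$ be a limit point, with support $I$, of a bounded IJT sequence. If $|I|\le1$, or if the second smallest eigenvalue of $\nabla^2_{II}F(x^*)$, counted with multiplicity, exceeds $q/(2\mu)$, then $x^n\to x^*$.
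\end{coro}

\section{Related Work}

The closest result is \cite[Theorem 1]{ZLX}, which applies the scheme of Attouch, Bolte and Svaiter \cite{ABS} once the support is fixed. Theorem \ref{T1} contains it. Later work weakens other hypotheses, such as global Lipschitz continuity of the gradient \cite{JKM}, but keeps the KL inequality, as does the recent analysis of a jumping thresholding method in \cite{BLY}. The telescoping estimates in Lemma \ref{Lcross} are the usual ones from this theory. The difference is that we apply them to selected steps and use the Borel--Cantelli lemma on the levels those steps cross. For objectives known to be KL, Theorem \ref{T2} adds nothing.

Rates in the KL theory are expressed through the {\L}ojasiewicz exponent \cite{AB}. For $l_q$ regularized least squares, Hu, Li, Meng and Yang \cite{HLMY} prove a linear rate when the limit is a local minimizer, and Li, Meng and Yang \cite{LMY} compute the exponent at nondegenerate critical points. Theorem \ref{T3}(a) applies also when no such exponent exists.

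Nondegeneracy for almost every linear perturbation is a classical consequence of Sard's theorem. Nonsmooth versions are known for convex and lower-$C^2$ functions \cite{DL}, for semialgebraic functions \cite{DIL}, and for $C^2$ losses with concave sparse penalties \cite[Theorem 2.8]{BHWY}. Theorem \ref{T3}(b) follows this line, and we do not claim its principle as new. These arguments discard every perturbation that has a degenerate critical point. Theorems \ref{T2} and \ref{T3}(a) concern the discarded perturbations as well. We know of no earlier result with these exceptional sets for losses that have only a Lipschitz gradient.

Several tools are borrowed. The coordinates in (S3) are those of Minty \cite{Minty}, used for non-convex functions by Poliquin and Rockafellar \cite{PR}. Theorem \ref{T2}(c) rests on the Morse--Sard theorem of Ferone, Korobkov and Roviello \cite{FKR}. The role of one-dimensional kernels goes back to Hale and Raugel \cite{HR} and Brunovsk\'y and Pol\'a\v cik \cite{BP}, who work with continuously differentiable dynamics. Counting almost critical points at each scale is in the spirit of Yomdin \cite{Yom}, and bounding exceptional sets by potentials is a standard method \cite{Mat}. Divergent trajectories for a single smooth objective appear in \cite{PdM,AMA}. Our examples start from a staircase function of the kind used to show that Sard's theorem is sharp; see \cite{BN}.

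\section{Conclusion}

The rKL hypothesis in the convergence theorem for IJT can be weakened to an inequality on spheres whose radii have positive measure. It can be dropped entirely outside an $\Hm^{M-1}$-null set of observations. We have also found the largest possible dimension of the exceptional set, both for convergence at each degree of smoothness and for $p$-summability of the steps. Theorems \ref{T2} and \ref{T3} do not decide whether a prescribed observation is exceptional, and none of our results asserts that the limit is a local minimizer.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Corollary \ref{C1}}

\begin{proof}
We show that condition (ii) of Definition \ref{DsKL} holds with $\varphi=\sqrt{\cdot}$ for all small $t$.

Suppose that it fails for a small radius $t$. Then there are points $w^j$ on the sphere $\|z-z^*\|=t$ with
\[
0<T(w^j)-T^*\to0,\qquad\|\nabla T(w^j)\|^2=o(T(w^j)-T^*).
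\]
Along a subsequence, $w^j\to w_t$, where $\nabla T(w_t)=0$ and $T(w_t)=T^*$. Hence $w^j\ne w_t$ and $T(w^j)-T^*\le C\|w^j-w_t\|^2$, so that $\|\nabla T(w^j)\|=o(\|w^j-w_t\|)$. A limit point $e_t$ of $(w^j-w_t)/\|w^j-w_t\|$ is therefore a unit vector in the kernel of $\nabla^2T(w_t)$. It is tangent to the sphere, that is, orthogonal to $w_t-z^*$.

Suppose that this happens for a sequence of radii $t\to0$. Along a subsequence, $e_t$ and $(w_t-z^*)/t$ converge to two orthonormal vectors. The first lies in the kernel of $\nabla^2T(z^*)$ by continuity. So does the second, because $\nabla T(w_t)=\nabla T(z^*)=0$. This contradicts the hypothesis, and Theorem \ref{T1} applies.
\end{proof}

\subsection{Proof of Lemma \ref{Lchart}}

\begin{proof}
\emph{Settings (S1) and (S2).} We take one triple for each nonempty $I$ and each open orthant $O\subset\R^I$. Since $\phi''<0$, the map $\phi_1$ is a $C^1$ diffeomorphism from $O$ onto an open set $V$. In (S1), define
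\[
\zeta(u,\lambda)=P_I^T\phi_1^{-1}\big(-A_I^T\nabla h(u)/\lambda\big),\qquad g(u,\lambda)=A\zeta(u,\lambda)-u,\qquad u^n=Ax^n-y .
\]
In (S2), define
\[
\zeta(u,\lambda)=P_I^T\phi_1^{-1}\big(A_I^Tu/\lambda\big),\qquad g(u,\lambda)=u+\nabla h(A\zeta(u,\lambda)),\qquad u^n=y-\nabla h(Ax^n).
\]
In both cases, $U$ is the open set on which the argument of $\phi_1^{-1}$ belongs to $V$. The regularity claims hold because $\Lip^s$, $s\ge1$, is preserved by composition and by inversion of diffeomorphisms.

Given a sequence, take $I$ and $O$ from Property \ref{Pr2}. At $u=u^n$, the argument of $\phi_1^{-1}$ is $-[\nabla F(x^n)]_I/\lambda$. By (\ref{opt}) it equals $\phi_1(z^{n+1})+O(d_n)$, so it eventually stays in a compact subset of $V$. As $u^n$ is bounded, $(u^n,\lambda)$ stays in a compact subset of $U$, and $\zeta(u^n,\lambda)=x^{n+1}+O(d_n)$. Finally, $g(u^n,\lambda)-y$ equals $A(\zeta(u^n,\lambda)-x^n)$ in (S1) and $\nabla h(A\zeta(u^n,\lambda))-\nabla h(Ax^n)$ in (S2). Both are $O(d_n)$.

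\emph{Setting (S3).} For an integer $j\ge1$, let $\Gamma_j$ consist of the pairs $(x,w)$ with $\Phi(x)<\infty$ and
\[
\Phi(x')\ge\Phi(x)+\langle w,x'-x\rangle-\tfrac j2\|x'-x\|^2\qquad\text{for all }x'.
\]
Adding these inequalities for two pairs gives $\langle w-w',x-x'\rangle\ge-j\|x-x'\|^2$. With $u=w+(j+1)x$, this reads $\langle u-u',x-x'\rangle\ge\|x-x'\|^2$. So on $\Gamma_j$ the point $x$ is a $1$-Lipschitz function of $u$. Extend this function to a Lipschitz map $\zeta:\R^N\to\R^N$, and set
\[
U=\R^N\times(0,\infty),\qquad g(u,\lambda)=\nabla h(\zeta(u))+\lambda\big(u-(j+1)\zeta(u)\big).
\]

Given a sequence, choose $j\ge1/(\lambda\mu)$ and put $w^n=(x^n-\mu\nabla F(x^n)-x^{n+1})/(\lambda\mu)$. Expanding the square in (\ref{IJT}) shows that $(x^{n+1},w^n)\in\Gamma_j$. The points $u^n=w^n+(j+1)x^{n+1}$ are bounded, $\zeta(u^n)=x^{n+1}$, and
\[
g(u^n,\lambda)-y=\nabla h(x^{n+1})-\nabla h(x^n)+(x^n-x^{n+1})/\mu=O(d_n).\qedhere
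\]
\end{proof}

\subsection{Proof of Lemma \ref{Lsard}}

We use three published results. The first and third apply to maps on open sets by covering the domain with countably many balls.
\begin{enumerate}
\item[(F1)] Let $\Psi:\R^m\to\R^k$ be Lipschitz, $k\ge m$. The values of $\Psi$ that are not regular form an $\Hm^m$-null set. This follows from Rademacher's theorem and the area formula \cite[3.1.6, 3.2.3]{Fed}.
\item[(F2)] If $Z\subset\R^m\times\R$ and $\Hm^m(Z)=0$, then $\{t:(y,t)\in Z\}$ is null for $\Hm^{m-1}$-almost every $y$. This is Eilenberg's inequality \cite[2.10.25]{Fed} for the projection onto $\R^m$.
\item[(F3)] Let $G:\R^m\to\R^m$ be of class $C^{k,\alpha}$, with $k\ge1$ and $0\le\alpha\le1$. Let $0\le r<m$ be an integer, $Z_r=\{\operatorname{rank}DG\le r\}$, and $\delta>r$. Then
\[
\Hm^{m-r-(k+\alpha)(\delta-r)}\big(Z_r\cap G^{-1}(y)\big)=0
\]
for $\Hm^\delta$-almost every $y$ \cite{FKR}. We need only the case in which the exponent on the left equals one.
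\end{enumerate}

\begin{proof}
Part (a) follows from (F1) for $\Psi=(G,\chi)$ and then (F2). Part (c) is (F1) for $\Psi=G$.

For (b), apply (F3) with $r=m-2$ and $\delta=m-2+1/s$. For $\Hm^\delta$-almost every $y$, the set $Z_{m-2}\cap G^{-1}(y)$ is $\Hm^1$-null, so its image under $\chi$ is null. Fix such a $y$. Where $DG$ has rank $m$, the derivative of $(G,\chi)$ is injective.

It remains to treat the points of $G^{-1}(y)$ where the rank is $m-1$. Near such a point, some $m-1$ components of $G$ have independent gradients. Their common level set is a regular $C^1$ curve $\gamma$, which contains the nearby part of $G^{-1}(y)$. At a point of $\gamma$, every vector in the kernel of $D(G,\chi)$ is tangent to $\gamma$. So if this kernel is nonzero, then $(\chi\circ\gamma)'=0$ there. The critical values of the $C^1$ function $\chi\circ\gamma$ of one variable form a null set. Countably many such neighborhoods cover the points in question, and hence $y$ is good.
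\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
Consider a bounded non-terminating sequence, with its triple and the points $u^n$ from Lemma \ref{Lchart}.

(a) Let $B_n$ be the closed ball with center $u^n$ and radius $d_n$. For $n\ge n_0$ these balls lie in a compact subset $K$ of the domain of $g$ and $\zeta$. We take $K$ from a fixed countable exhaustion of that domain. Both maps are Lipschitz on $K$. We claim that
\begin{equation}\label{pot}
\sum_{n\ge n_0}d_n^p\le C\int_K\|g(u)-y\|^{p-M}\,du .
\end{equation}

Fix $u\in K$ and $\varepsilon>0$. Let $n_1<\dots<n_r$ be indices $n\ge n_0$ with $u\in B_n$ and $\varepsilon\le d_n<2\varepsilon$. Then $\|u^{n_1}-u^{n_r}\|\le4\varepsilon$, and (\ref{chart}) gives $\|x^{n_1}-x^{n_r+1}\|\le C\varepsilon$. Use (\ref{dec}) for $n_1<n\le n_r$, and then (\ref{three}) with $n=n_1$ and $x=x^{n_r+1}$. This gives
\[
ra\varepsilon^2\le ad_{n_1}^2+T_\lambda(x^{n_1+1})-T_\lambda(x^{n_r+1})\le bC^2\varepsilon^2 .
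\]
So $r$ is bounded independently of $u$ and $\varepsilon$.

Moreover, $u\in B_n$ implies $\|g(u)-y\|\le Cd_n$, by (\ref{chart}). Group the nonzero steps by the dyadic size of $d_n$. Since $p<M$, summing a geometric series gives
\[
\sum_{n\ge n_0,\ d_n>0}d_n^{\,p-M}\mathbf 1_{B_n}(u)\le C\|g(u)-y\|^{p-M}.
\]
Integration over $K$ proves (\ref{pot}).

Let $\nu$ be the image under $g$ of Lebesgue measure on $K$, and let $\delta>M-p$. As $\nu$ is finite, the set of $y$ with $\limsup_{r\to0}r^{-\delta}\nu(B(y,r))=\infty$ is $\Hm^\delta$-null \cite[Theorem 6.9]{Mat}. For every other $y$, a sum over dyadic annuli shows that $\int\|w-y\|^{p-M}d\nu(w)$ is finite. This is the integral in (\ref{pot}). Only countably many measures $\nu$ occur, and they do not depend on $y$, $\mu$ or the sequence. Hence $\Hm^\delta(\D_p(\lambda))=0$ for all $\delta>M-p$.

(b) By Lemma \ref{Lsard}(c), almost every $y$ is a regular value of all the maps $g$. Fix such a $y$. Every subsequence has a further subsequence on which $u^n\to u^*$. By (\ref{chart}), $g(u^*)=y$, and regularity gives $\|u^n-u^*\|=O(d_n)$ on it. By (\ref{key}), there is no subsequence with $E_{n_j+1}>jd_{n_j}^2$ for all $j$. So $E_{n+1}\le C_0d_n^2$ for some $C_0$ and all large $n$.

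Together with (\ref{dec}), this gives $E_{n+1}\le\rho^2E_n$ with $\rho^2=C_0/(a+C_0)$. Since $d_k\le\sqrt{E_k/a}$,
\[
\sum_{k>n}d_k\le\frac{\sqrt{E_{n+1}/a}}{1-\rho}.
\]
The right side is both $O(\rho^n)$ and $O(d_n)$, which proves the remaining assertions.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}
The upper bounds in (a) and (b) come from Theorems \ref{T2} and \ref{T3}. We prove the lower bounds.

\emph{Step 1: prescribing the objective on a box.} Let $f:\R^M\to\R$ have a locally Lipschitz gradient. Take a smooth $\omega:\R\to[0,1]$ that equals $1$ on $[1,6]$ and has compact support in $(0,\infty)$. Define $\psi$ by
\[
\psi''=-\lambda\omega\phi''+1-\omega,\qquad\psi=-\lambda\phi\ \text{ on }[1,6].
\]
Then $\psi''$ lies between two positive constants. With $\mathbf 1=(1,\dots,1)$, put
\[
h(x)=\sum_i\psi(x_i)+\varepsilon f(x-3\cdot\mathbf 1)\prod_i\omega(x_i).
\]
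For small $\varepsilon>0$, $h$ is strongly convex with Lipschitz gradient. Also $\nabla h\in\Lip^s$ if $\nabla f,\phi'\in\Lip^s$. Write $z=x-3\cdot\mathbf 1$ and $y=\varepsilon v$, with $v\in[-1,1]^M$. For $x\in[1,6]^M$, the objective equals $\varepsilon(f(z)-\langle v,z\rangle)$ plus a constant.

Let $z\in Q=[-1,2]^M$, and let $z^+$ be a next iterate. Comparison with the current point in (\ref{IJT}) gives $\|z^+-z\|=O(\sqrt\mu)$ as $\mu\to0$, uniformly in $z$ and $v$. So for small $\mu$ the next iterate lies in $[1,6]^M$. Its optimality condition and the mean value theorem for $\phi'$ give
\begin{equation}\label{step}
z_i^+=z_i-\gamma_i(\partial_if(z)-v_i),\qquad\varepsilon\mu\le\gamma_i\le2\varepsilon\mu ,
\end{equation}
where $\gamma_i$ depends on the step. Let $L_f$ be a Lipschitz constant of $\nabla f$ on $Q$, and require also $4\varepsilon\mu L_f\le1$.

Let $\bar z\in Q$ be obtained from $z$ by replacing $z_i$ with a number $c$. By (\ref{step}),
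\begin{equation}\label{bar}
z_i\ge c\ \text{ and }\ \partial_if(\bar z)\le v_i\quad\Longrightarrow\quad z_i^+-c\ge\tfrac12(z_i-c).
\end{equation}
The same holds with all three inequalities reversed. If a sequence stays in $Q$, then $d_n\to0$, and its limit points satisfy $\nabla f=v$ by (\ref{step}).

\emph{Step 2: a staircase and two families of bumps.} Fix $s\ge1$. For $j\ge0$, put
\[
w_j=2^{-j}(j+1)^{-2},\qquad r_j=w_j^s,\qquad\Lambda=\sum_{j\ge0}2^jw_j<2 .
\]
Then $r_0=1$, $r_j>2r_{j+1}$ and $2^jr_j\to0$. Starting from $[0,\Lambda]$, remove a central open gap of length $w_j$ from each of the $2^j$ intervals of generation $j$. This leaves a Cantor set $\mathcal C$.

Let $\beta\in C^\infty(\R)$ be positive on $(0,1)$ and zero elsewhere, with integral one. Since $\max\beta>1$, there is $\theta\in(0,1)$ with $\beta'(\theta)\le-1$. In the following sums, $J=(e_J,e_J+w_j)$ runs over all gaps, and $j$ is the generation of $J$:
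\begin{align*}
\sigma(\tau)&=\int_{-\infty}^{\tau}\sum_J\frac{r_j-2r_{j+1}}{w_j}\,\beta\Big(\frac{t-e_J}{w_j}\Big)\,dt,\\
B_+(\tau)&=2\sum_Jw_j^{s+1}\beta\Big(\frac{2(\tau-e_J)}{w_j}\Big),\qquad
B_-(\tau)=2\sum_Jw_j^{s+1}\beta\Big(\frac{2(\tau-e_J)}{w_j}-1\Big).
\end{align*}

We have $\sigma,B_+',B_-'\in\Lip^s$. To see this for $B_\pm$, write $s=k+\alpha$ with $0<\alpha\le1$. The summands are nonzero on disjoint intervals, and their derivatives of order at most $k+1$ are $O(w_j^\alpha)$. So the series can be differentiated $k+1$ times. The $(k+1)$-st derivatives of the summands have a common $\alpha$-H\"older constant, and their sum has at most twice this constant. The same argument applies to the integrand of $\sigma$ if $s>1$. For $s=1$, that integrand is bounded.

The functions $B_\pm$ are non-negative and vanish on $\mathcal C$, and $B_+B_-=0$. By non-negativity, $B_\pm'=0$ wherever $B_\pm=0$.

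The function $\sigma$ is strictly increasing on $[0,\Lambda]$. Across an interval of generation $j$ it increases by $\sum_{i\ge j}2^{i-j}(r_i-2r_{i+1})=r_j$. Thus $\sigma(\mathcal C)\subset[0,1]$ is a Cantor set whose $j$-th generation consists of $2^j$ disjoint intervals of length $r_j$. Give each of them mass $2^{-j}$. An interval of length $r\in[r_{j+1},r_j)$ then has mass at most $2^{1-j}\le C_\delta r^\delta$, for each $\delta<1/s$. By the mass distribution principle, $\dim\sigma(\mathcal C)\ge1/s$.

For $\tau^*\in\mathcal C$, call a gap \emph{active} if it lies to the right of $\tau^*$ and is the central gap of a construction interval that contains $\tau^*$. Let $\mathcal C'$ be the set of points with infinitely many active gaps. It omits only countably many points of $\mathcal C$, so $Y=\sigma(\mathcal C')$ has dimension at least $1/s$. Consequently $\dim(Y\times[-1,1]^k)\ge k+1/s$ for every integer $k\ge0$ \cite[Theorem 8.10]{Mat}.

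Fix $\tau^*\in\mathcal C'$ and $v_1=\sigma(\tau^*)$. The active gaps accumulate at $\tau^*$, and
\begin{equation}\label{force}
0<\sigma-v_1\le r_j\quad\text{on an active gap of generation }j.
\end{equation}
Each such gap contains the points $c_+=e_J+\theta w_j/2$ and $c_-=c_++w_j/2$, at which
\begin{equation}\label{wall}
B_\pm'(c_\pm)\le-4r_j,\qquad B_\mp'(c_\pm)=0 .
\end{equation}

\emph{Step 3: proof of (a).} Write $(z_1,z_2)=(\tau,\xi)$ and take
\[
f(z)=\int_0^\tau\sigma(t)\,dt+(1+\xi)^2B_+(\tau)+(1-\xi)^2B_-(\tau)+\frac12\sum_{i\ge3}z_i^2 .
\]
Let $v_2=0$, and let $v_3,\dots,v_M\in[-1,1]$ be arbitrary. Start from $(\Lambda,0,v_3,\dots,v_M)$. By (\ref{step}), the last $M-2$ coordinates never move.

We have $\partial_\tau f=v_1$ at $\tau=\tau^*$, $\partial_\tau f\ge v_1$ at $\tau=\Lambda$, and $\pm\partial_\xi f\ge0$ at $\xi=\pm1$. By (\ref{bar}) and its reverse, $(\tau_n,\xi_n)$ stays in $(\tau^*,\Lambda]\times[-1,1]$.

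There is no solution of $\nabla f=v$ in this region. Indeed, since $B_+B_-=0$, the equation $\partial_\xi f=0$ forces $(1+\xi)B_+=(1-\xi)B_-=0$. Then both bump terms in $\partial_\tau f$ vanish, and $\partial_\tau f=\sigma(\tau)>v_1$. Hence $\tau_n\to\tau^*$.

For an active gap, consider the first step with $\tau_n>c_+\ge\tau_{n+1}$. By (\ref{bar}), (\ref{force}) and (\ref{wall}),
\[
0<\partial_\tau f(c_+,\xi_n)-v_1\le r_j\big(1-4(1+\xi_n)^2\big).
\]
So $\xi_n<-1/2$. In the same way, $\xi_n>1/2$ at the first step that passes $c_-$. Since $\tau_n>\tau^*$ for all $n$, these steps occur arbitrarily late as the gaps approach $\tau^*$. The sequence therefore diverges, and
\[
\D(\lambda)\supset\varepsilon\big(Y\times\{0\}\times[-1,1]^{M-2}\big).
\]

\emph{Step 4: proof of (b).} For $p=1$, use (a) with $s=1$ and the inclusion $\D(\lambda)\subset\D_1(\lambda)$. For $p<1$, use Step 2 with $s=1/(1-p)$ and take
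\[
f(z)=\int_0^{z_1}\sigma(t)\,dt+\frac12\sum_{i\ge2}z_i^2 .
\]
Start from $(\Lambda,v_2,\dots,v_M)$. By Step 1, the first coordinate $\tau_n$ decreases to $\tau^*$ without reaching it. Put $\Delta_n=\tau_n-\tau_{n+1}=d_n$.

If $[\tau_{n+1},\tau_n]$ meets an active gap of generation $j$, then (\ref{step}) and (\ref{force}) give $\Delta_n\le2\varepsilon\mu(r_j+L_f\Delta_n)$. So $\Delta_n\le4\varepsilon\mu r_j$. These steps cover the gap, and the sum of $\Delta_n^p$ over them is therefore at least
\[
(4\varepsilon\mu r_j)^{p-1}w_j=(4\varepsilon\mu)^{p-1}.
\]
Such groups of steps occur arbitrarily late, so $\sum_nd_n^p=\infty$. Thus $\D_p(\lambda)\supset\varepsilon(Y\times[-1,1]^{M-1})$, a set of dimension at least $M-p$.

\emph{Step 5: proof of (c).} With the given $s$, take
\[
f(z)=\int_0^{z_1}\sigma(t)\,dt+B_+(z_1)+\frac12\sum_{i\ge2}z_i^2 .
\]
By (\ref{step}), $z^*=(\tau^*,v_2,\dots,v_M)$ is a fixed point. On an active gap, $\partial_1f-v_1$ is negative at $c_+$ and positive at the right endpoint. So it has a zero $\tau'$ in the gap. The point $(\tau',v_2,\dots,v_M)$ is critical for $f-\langle v,\cdot\rangle$, and its value exceeds the value at $z^*$ by
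\[
\int_{\tau^*}^{\tau'}(\sigma(t)-v_1)\,dt+B_+(\tau')>0 .
\]
These critical points converge to $z^*$, so no KL inequality holds at $z^*$. This is true for every $y\in\varepsilon(Y\times[-1,1]^{M-1})$, a set of dimension at least $M-1+1/s$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ZLX} J. Zeng, S. Lin and Z. Xu, ``Sparse regularization: Convergence of iterative jumping thresholding algorithm,'' arXiv:1402.5744.

\bibitem{BLR} K. Bredies, D. A. Lorenz and S. Reiterer, ``Minimization of non-smooth, non-convex functionals by iterative thresholding,'' \emph{J. Optim. Theory Appl.}, vol. 165, 2015.

\bibitem{AB} H. Attouch and J. Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol. 116, 2009.

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods,'' \emph{Math. Program.}, vol. 137, 2013.

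\bibitem{JKM} X. Jia, C. Kanzow and P. Mehlitz, ``Convergence analysis of the proximal gradient method in the presence of the Kurdyka-{\L}ojasiewicz property without global Lipschitz assumptions,'' \emph{SIAM J. Optim.}, vol. 33, 2023.

\bibitem{BLY} J. M. M. Brito, F. Lara and Y. Yuan, ``A proximal gradient method for nonconvex nonsmooth optimization with applications,'' arXiv:2610.32750.

\bibitem{PdM} J. Palis and W. de Melo, \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.

\bibitem{HR} J. K. Hale and G. Raugel, ``Convergence in gradient-like systems with applications to PDE,'' \emph{Z. Angew. Math. Phys.}, vol. 43, 1992.

\bibitem{BP} P. Brunovsk\'y and P. Pol\'a\v cik, ``On the local structure of $\omega$-limit sets of maps,'' \emph{Z. Angew. Math. Phys.}, vol. 48, 1997.

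\bibitem{HLMY} Y. Hu, C. Li, K. Meng and X. Yang, ``Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems,'' arXiv:1708.07010.

\bibitem{LMY} M. Li, K. Meng and X. Yang, ``Variational analysis of Kurdyka-{\L}ojasiewicz property, exponent and modulus,'' arXiv:2308.15760.

\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, ``Generic nondegeneracy in convex optimization,'' \emph{Proc. Amer. Math. Soc.}, vol. 139, 2011.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, ``Generic minimizing behavior in semialgebraic optimization,'' \emph{SIAM J. Optim.}, vol. 26, 2016.

\bibitem{BHWY} L. Bai, Y. Hu, H. Wang and X. Yang, ``Avoiding strict saddle points of nonconvex regularized problems,'' arXiv:2401.09274.

\bibitem{Minty} G. J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol. 29, 1962.

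\bibitem{PR} R. A. Poliquin and R. T. Rockafellar, ``Prox-regular functions in variational analysis,'' \emph{Trans. Amer. Math. Soc.}, vol. 348, 1996.

\bibitem{FKR} A. Ferone, M. V. Korobkov and A. Roviello, ``On some universal Morse--Sard type theorems,'' \emph{J. Math. Pures Appl.}, vol. 139, 2020.

\bibitem{Yom} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol. 264, 1983.

\bibitem{Mat} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{BN} S. M. Bates and A. Norton, ``On sets of critical values in the real line,'' \emph{Duke Math. J.}, vol. 83, 1996.

\bibitem{Fed} H. Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\end{thebibliography}

\end{document}
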